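# When Does the Delay-Power Tradeoff Curve Determine the Fading Channel?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cross-layer scheduling turns the fading distribution of a link into an optimal delay-power tradeoff curve. We ask whether the distribution can be read back from the curve. The link has i.i.d. fading, known i.i.d. nonconstant arrivals of at most $A$ packets per slot, a finite buffer larger than $A$, a peak rate $S$, and a strictly convex energy function. Changing the distribution above a critical gain leaves the curve intact if the mean inverse gain is preserved. If $S=A$ and the gains are bounded away from zero, we show that this is the only ambiguity, and that the inversion is Lipschitz stable. Uniqueness extends to deep fades under a moment condition whose exponent is sharp for a family of links. If $S>A$, uniqueness fails. Every channel with a continuous positive density on an interval of gains that is bounded away from zero and extends beyond the critical gain shares its entire curve with an infinite-dimensional family of channels that differ below that gain. The freedom lies in $S-A$ bands of gains, each 3 dB wide for the Shannon energy function.

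## I. Introduction

Wireless devices are expected to deliver packets quickly while spending little energy. A cross-layer scheduler, which watches both the queue and the channel, trades one goal against the other. Its best performance is summarized by the optimal delay-power tradeoff curve. The curve also serves to judge channel models, since a simplified model is trusted when its curve is close to the true one.

Earlier works [1]–[7] proceed from the channel to the curve. Collins and Cruz [1] minimized power under an average delay constraint. Berry and Gallager [2] analyzed the tradeoff at large delay, and further asymptotic bounds were given in [3]. Berry [4] showed that the behavior at small delay reflects the fading distribution near zero. The threshold structure of optimal policies was studied in [5]–[7]. For models with finitely many states the curve is piecewise linear [6], [7].

Our starting point is the work of Wu and Chen [8]. They formulated the tradeoff for continuous channel states as a variational problem, and proved that deterministic policies approach its optimum. They also observed numerically that the curves of $M$-state models converge as the channel is divided more finely. This suggests a converse question: if two channels have the same curve, or nearly the same curve, must they be alike?

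To our knowledge this question has not been studied. The closest results are in mathematical finance. Call prices determine a distribution [9], and Ekström and Hobson [10] recovered a diffusion, on one side of its starting point, from the values of a family of optimal stopping problems; see also [11], [12]. We follow these works in using convex duality. In their problems each parameter value selects one threshold, which probes the unknown object at one point. A point of the delay-power curve depends on many coupled thresholds, weighted by an unknown queue distribution.

In this paper we show that, for strictly convex energy functions, the answer depends on whether the peak rate $S$ exceeds the largest arrival batch $A$.

- Let $S=A$, and let the gains be bounded away from zero. Then the curve determines exactly the mean inverse gain and the distribution below a critical gain, with a two-sided Lipschitz estimate (Theorem 1). For the continuous channels of [8], it follows that the best $M$-state model has uniform error $\Theta(M^{-2})$ (Corollary 1). Uniqueness extends to deep fades under a moment condition (Theorem 2).
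- Let $S>A$. Suppose that the channel has a continuous positive density on an interval of gains that is bounded away from zero and extends beyond the critical gain. It then has $S-A$ hidden bands. Two such channels with the same support and curve, if they differ below the critical gain, first differ in a band of one of them (Theorem 3). Conversely, the bands support an infinite-dimensional family of perturbations that can be compensated exactly at higher gains (Theorem 4).

Thus a faster transmitter can reveal less about its channel than a slower one.

## II. System Model

We use the slotted link of [8]. In the network layer, the numbers $a$ of arriving packets are i.i.d., with $\Pr\{a=k\}=\alpha_k$ for $0\le k\le A$ and mean $\bar a$. We set $\alpha_k=0$ for all other $k$. We assume $0<\alpha_A<1$, so the smallest possible batch $a_0$ is less than $A$.

In the data link layer, the buffer holds $Q>A$ packets, and the peak rate satisfies $A\le S\le Q$. Rates above $Q$ could never be used. When $q$ packets are queued, the scheduler sends $s\in\{0,\dots,S\}$ of them and leaves the *backlog* $y=q-s$. To exclude underflow and overflow, it must keep $0\le y\le B$, where $B=Q-A$. The next queue length is $y+a$. We call the rates $A+1,\dots,S$ *spare*.

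In the physical layer, the gains $h$ are i.i.d. and independent of the arrivals. Sending $s$ packets costs $c\,\xi(s)$, where $c=1/h$ is the *price*. We assume that $\xi(0)=0$ and that the increments $d_s=\xi(s)-\xi(s-1)$ satisfy $0<d_1<\dots<d_S$. This is stronger than the monotonicity assumed in [8], and it holds for $\xi(s)=2^s-1$. The *link* $(\alpha,Q,S,\xi)$ is known.

A *channel* is the distribution $F$ of the price. It may be any distribution on $(0,\infty)$ that has a finite mean $m$ and is not a point mass. The ends of its support are $c_{\min}\ge0$ and $c_{\max}\le\infty$. Define
$$\Phi(t)=\mathbb E(c-t)^+,\qquad t\ge0. \tag{1}$$
The right derivative of $\Phi$ is $-\Pr\{c>t\}$. Hence $\Phi$ on $[t,\infty)$ and $F$ on $(t,\infty)$ determine each other.

A *steady-state law* is a distribution of $(q,s,c)$ in which $c\sim F$ is independent of $q$, the rate $s$ is feasible, and $q$ is distributed as $y+a$ with an independent arrival $a$. These are the constraints (9.c)–(9.f) of [8]. By Little's law, the tradeoff curve is
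$$P(D)=\inf\{\mathbb E\,c\,\xi(s):\ \mathbb E q\le \bar aD\},\qquad D\ge1, \tag{2}$$
where the infimum is over steady-state laws. It is convex and nonincreasing, and $P(1)=m\,\mathbb E\xi(a)$. For a multiplier $w\ge0$, let
$$G(w)=\inf\mathbb E\{c\,\xi(s)+wy\}=\inf_{D\ge1}\{P(D)+w\bar a(D-1)\}. \tag{3}$$
By convex duality, $P(D)=\sup_{w\ge0}\{G(w)-w\bar a(D-1)\}$ for $D>1$.

A tilde marks the quantities of a second channel $\tilde F$ on the same link. We write $\Delta=\tilde\Phi-\Phi$, which is 1-Lipschitz, and $\Delta^*(t)=\sup_{t'\ge t}|\Delta(t')|$. The relations above give
$$\|\tilde P-P\|_\infty=\max\{\|\tilde G-G\|_\infty,\ |\tilde m-m|\,\mathbb E\xi(a)\}. \tag{4}$$

## III. Without Spare Rates the Weak Gains Are Determined

In this section, we first describe the optimal thresholds for any $S\ge A$. We then take $S=A$ and recover the channel one layer of prices at a time, starting from the deepest fade, in the spirit of layer peeling in inverse scattering [13].

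For $\theta\in\mathbb R^B$, let $U_\theta(y)=\theta_1+\dots+\theta_y$, and let
$$V_\theta(q,c)=\min_s\{c\,\xi(s)+U_\theta(q-s)\},$$
with the minimum over feasible rates. The *$\theta$-policy* chooses the largest minimizer. It does not depend on $F$. Let $\Pi_\theta$ be the transition matrix of the backlog under this policy on the channel $F$, and define
$$R_y(\theta,w)=wy+\mathbb E V_\theta(y+a,c)-U_\theta(y),\qquad 0\le y\le B. \tag{5}$$

We call $\theta$ *ordered* if it is positive and $\theta_j/d_{s+1}<\theta_{j+1}/d_s$ for all $j<B$ and $1\le s<S$. This is an open condition, and every positive nondecreasing vector satisfies it. Pairs $(j,s)$ range over $1\le j\le B$ and $1\le s\le S$.

The first two lemmas put standard dynamic programming facts [5], [14] in the form that we need.

**Lemma 1.** *Let $\theta,\theta'\in\mathbb R^B$ and $w\ge0$.*

*(a) Every steady-state law satisfies $\mathbb E\{c\,\xi(s)+wy\}\ge\mathbb E R_y(\theta,w)$, with equality under the $\theta$-policy. Hence, for every stationary distribution $\pi$ of $\Pi_\theta$,*
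$$\min_yR_y(\theta,w)\le G(w)\le\sum_y\pi_yR_y(\theta,w). \tag{6}$$

*(b) With $z=U_{\theta'}-U_\theta$,*
$$R_y(\theta',w)-R_y(\theta,w)\le(\Pi_\theta z-z)(y). \tag{7}$$

*(c) If $a=a_0$ and $c\,d_{a_0+1}<\min_j\theta_j$, the $\theta$-policy lowers any positive backlog.*

*(d) If $\theta$ is ordered, then*
$$R_y(\theta,w)=L_y(\theta,w)-\sum_{j,s}\alpha_{j+s-1-y}\,d_s\,\Phi(\theta_j/d_s), \tag{8}$$
*where $L_y(\theta,w)=wy-U_\theta(y)+\mathbb E\{m\,\xi(\min\{y+a,S\})+U_\theta((y+a-S)^+)\}$.*

*Proof.* For (a), take expectations in $c\,\xi(s)+U_\theta(y)\ge V_\theta(q,c)$ and use that $q$ is distributed as $y+a$. For (b), bound $V_{\theta'}$ by using the rate chosen by the $\theta$-policy.

At queue length $q$, raising the rate from $s-1$ to $s$ changes the objective in $V_\theta$ by $d_s(c-\theta_j/d_s)$, where $j=q-s+1$. In the situation of (c), every feasible rate up to $a_0$ can be raised, and the change is negative. This proves (c).

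If $\theta$ is ordered, then $\theta_{q-s+1}/d_s$ strictly decreases in $s$, so the negative changes precede the positive ones. The minimum is therefore the value at $s=\min\{q,S\}$ less the sum of the positive changes. Taking expectations gives (d). ∎

For ordered $\theta$, Eq. (8) yields
$$\tilde R_y-R_y=(\tilde m-m)\,\mathbb E\xi(\min\{y+a,S\})-\sum_{j,s}\alpha_{j+s-1-y}\,d_s\,\Delta(\theta_j/d_s). \tag{9}$$
The weights in this sum add up to at most $\xi(S)$.

Let $X_n(\theta,c)$ be the $n$-th smallest of the numbers $\theta_1,\dots,\theta_B,cd_1,\dots,cd_S$.

**Lemma 2.** *For each $w\ge0$, the equations*
$$\theta_j=w+\mathbb E X_{j+a}(\theta,c),\qquad 1\le j\le B, \tag{10}$$
*have a unique solution $\theta(w)$. It has the following properties.*

*(a) $c_{\min}d_{a_0+1}<\theta_1\le\dots\le\theta_B$, and $\theta_1<\theta_2$ if $B\ge2$.*

*(b) $R_y(\theta(w),w)=G(w)$ for all $y$. No other nondecreasing vector makes $R_y$ constant in $y$.*

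*(c) $\theta_j(w)-w$ is nondecreasing in $w$. The solution is continuous in $(w,\Phi)$, with the uniform norm on $\Phi$.*

*(d) $\theta_B(0)<c_{\max}d_A$.*

*Proof.* The right side of (10) is continuous and nondecreasing in $\theta$ and $w$. Choose $b>0$ with $\mathbb E(cd_S-b)^+\le1$, and put $\bar\theta_j=b+j(w+1)/(1-\alpha_A)$ for $0\le j\le B$. Then
$$X_n(\bar\theta,c)\le\bar\theta_{(n-S)^+}+(cd_S-b)^+.$$
Hence the right side of (10) at $\bar\theta$ is at most $w+1+\alpha_A\bar\theta_j+(1-\alpha_A)\bar\theta_{j-1}=\bar\theta_j$. The iterates of (10) from $0$ therefore increase to a solution below $\bar\theta$. This solution is nondecreasing in $w$, and by (10) so is $\theta_j-w$.

Now let $\theta$ be any solution. It is nondecreasing in $j$. Suppose that $\theta_1\le c_{\min}d_{a_0+1}$, and let $l$ be the last index with $\theta_l=\theta_1$. Then $X_{l+a}\ge\theta_1$ almost surely, with strict inequality when $a=A$ and $c>c_{\min}$. This contradicts (10) for $j=l$. Therefore the event $\{a=a_0,\ cd_{a_0+1}<\theta_1\}$ has positive probability. On it, $X_{1+a}=cd_{a_0+1}<X_{2+a}$, which completes (a).

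For nondecreasing $\theta$ we have $V_\theta(q,c)=X_1+\dots+X_q$. Thus (10) says exactly that $R_j=R_{j-1}$ for all $j$. By (6), the common value is $G(w)$.

If $\theta'$ is another solution, then (7) gives $z\le\Pi_\theta z$ for $z=U_{\theta'}-U_\theta$. By Lemma 1(c), the chain can move down from every $y\ge1$. The smallest maximizer of $z$ must therefore be $0$, so $z\le z(0)=0$. By symmetry $z=0$. This proves uniqueness and (b).

The function $X_n$ is Lipschitz in $(\theta,c)$. Uniform convergence of $\Phi$ implies weak convergence of $F$ and convergence of its mean. Hence the right side of (10) is continuous in $(w,\theta,\Phi)$. Since $\bar\theta$ can be chosen locally uniformly, uniqueness gives the continuity in (c).

Finally, let $w=0$ and suppose that $\theta_B\ge c_{\max}d_A$. Let $l$ be the first index with $\theta_l=\theta_B$. Then $X_{l+a}\le\theta_B$ almost surely, with strict inequality when $a=a_0$ and $c<c_{\max}$. This contradicts (10) and proves (d). ∎

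The optimal policy compares the price with the *thresholds* $t_{j,s}(w)=\theta_j(w)/d_s$. Each threshold increases continuously and strictly to infinity with $w$. The smallest value taken by any of them is $t_c=t_{1,S}(0)$, which lies in $(0,c_{\max})$. We call $h_c=1/t_c$ the *critical gain* of $F$, and define
$$\rho=|\tilde m-m|+\Delta^*(t_c). \tag{11}$$
Thus $\rho=0$ means that the two channels have the same $\mathbb E h^{-1}$ and the same distribution on $\{h<h_c\}$.

**Lemma 3.** *We have $\|\tilde P-P\|_\infty\le\xi(S)\rho$. If $\rho=0$, then $\tilde\theta(w)=\theta(w)$ for all $w$, and so $\tilde t_c=t_c$.*

*Proof.* By (9), $|\tilde R_y(\theta(w),w)-G(w)|\le\xi(S)\rho$ for every $y$. The claims follow from (6), (4) and Lemma 2(b). ∎

The next lemma is the key to the converse. It shows that an error at the lowest threshold must appear in the curve, unless there is a comparable error at higher prices.

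**Lemma 4.** *Let $S=A$, and fix $F$ and $T>t_c$. There is a constant $C$ such that $\rho\le C\|\tilde P-P\|_\infty$ for every channel $\tilde F$ with $\Delta^*(T)=0$.*

*Proof.* We find $\gamma>0$ and $C_1$, independent of $\tilde F$, such that
$$|\Delta(t)|\le C_1\big(\|\tilde P-P\|_\infty+\Delta^*(t+\gamma)\big),\qquad t_c\le t\le T. \tag{12}$$
The same bound then holds for $\Delta^*(t)$. Applying it at most $\lceil T/\gamma\rceil$ times, and using (4), proves the lemma.

Each $t\in[t_c,T]$ equals $t_{1,S}(w)$ for some $w$ in a fixed compact interval. By Lemma 2, there is $\gamma>0$ such that on this interval all other thresholds are at least $t+2\gamma$. Choose $x_0\in(0,\gamma d_1]$ so that every vector within $x_0$ of one of these $\theta(w)$, in the maximum norm, is ordered, and so that
$$p=\alpha_{a_0}\Pr\{cd_{a_0+1}<\theta_1(0)-x_0\}>0.$$

Put $z(y)=(p/2)^y$. By Lemma 1(c), the matrix $\Pi$ of any such vector on the channel $F$ satisfies $(\Pi z)(y)\ge p\,z(y-1)=2z(y)$ for $y\ge1$. Hence
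$$(\Pi z-z)(y)\ge z(B)\quad(y\ge1),\qquad(\Pi z-z)(0)\ge-1. \tag{13}$$

Let $u=|\Delta(t)|$, which is at most $T$. Put $\kappa=\min\{x_0/T,\ \alpha_Ad_S/4\}$ and $x=\kappa u$. Define $\theta^\pm$ by
$$U_{\theta^\pm}=U_{\theta(w)}\pm x(z-1).$$
These vectors are within $x\le x_0$ of $\theta(w)$. The threshold of the pair $(1,S)$ moves by at most $u/4$. At the moved threshold, $\Delta$ therefore keeps its sign and has magnitude at least $u/2$. The other thresholds remain at least $t+\gamma$. So the remaining terms of (9) total at most
$$e=\xi(S)\big(|\tilde m-m|+\Delta^*(t+\gamma)\big)$$
in absolute value.

Suppose that $\Delta(t)<0$. Apply (7) with $\theta=\theta^+$ and $\theta'=\theta(w)$, and then (9). This gives
$$\begin{aligned}\tilde R_y(\theta^+,w)&\ge G(w)+x(\Pi_{\theta^+}z-z)(y)+\tfrac12\alpha_{S-y}d_Su-e\\&\ge G(w)+xz(B)-e.\end{aligned}$$
For $y\ge1$, the last step follows from (13). For $y=0$, it also uses $S=A$, which gives $\frac12\alpha_Sd_Su\ge2x$.

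If $\Delta(t)>0$, apply (7) with $\theta=\theta(w)$ and $\theta'=\theta^-$. In the same way, $\tilde R_y(\theta^-,w)\le G(w)-xz(B)+e$ for all $y$.

In both cases, (6) gives $\kappa z(B)u\le|\tilde G(w)-G(w)|+e$. Together with (4), this proves (12). ∎

**Theorem 1.** *Let $S=A$, and let the gains of $F$ be at least $h_{\min}>0$. There is a constant $C$, depending only on the link, $F$ and $h_{\min}$, such that every channel $\tilde F$ with gains at least $h_{\min}$ satisfies*
$$C^{-1}\rho\le\|\tilde P-P\|_\infty\le\xi(S)\rho. \tag{14}$$
*In particular, the curves coincide if and only if the channels have the same $\mathbb Eh^{-1}$ and the same distribution on $\{h<h_c\}$. In that case they also have the same optimal thresholds.*

*Proof.* Combine Lemmas 3 and 4, with $T=1/h_{\min}$. ∎

Both channels may be discrete or continuous. The theorem therefore applies to the $M$-state models of [8].

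**Corollary 1.** *Let $S=A$, and let $h$ have a bounded continuous density on $(h_{\min},h_{\max}]$, where $0<h_{\min}<h_{\max}<\infty$. The infimum of $\|\tilde P-P\|_\infty$ over channels with at most $M$ states, all at least $h_{\min}$, is $\Theta(M^{-2})$. This order is attained by $M$ equal cells of gains, each charged its conditional mean price.*

*Proof.* The equal-cell model has $\tilde m=m$. Only the cell containing the price $t$ contributes to $\Delta(t)$. Its probability and its width in price are both $O(1/M)$, so $\rho=O(M^{-2})$.

Conversely, the density of $c$ is at least some $f_0>0$ on an interval of length $\ell$ in $(t_c,c_{\max})$. An $M$-state channel has no atom inside some subinterval of length $\ell/(M+1)$. There $\Delta''\le-f_0$, and a second difference gives $\rho\ge f_0\ell^2/(16(M+1)^2)$. Now apply (14). ∎

When gains can be arbitrarily small, there is no deepest fade from which to start. We then use the following inequality, which holds for every $S\ge A$.

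**Lemma 5.** *Suppose that $\tilde P=P$. Let $\pi$ be a stationary distribution of $\tilde\Pi_{\theta(w)}$, and let $\nu_q=\sum_y\pi_y\alpha_{q-y}$. Then*
$$\sum_{j,s}\nu_{j+s-1}\,d_s\,\Delta(t_{j,s}(w))\le0. \tag{15}$$

*Proof.* By (4), $\tilde m=m$ and $\tilde G=G$. Insert (9) and Lemma 2(b) into the upper bound of (6) for $\tilde F$. ∎

For $S=A$, define
$$\beta=\frac1{\alpha_Ad_A}\sum_{(j,s)\ne(1,A)}\alpha_{j+s-1}d_s,\qquad\lambda=\min\Big\{\frac{d_A}{d_{A-1}},\ 1+\alpha_{A-1}\Big\}. \tag{16}$$
The second entry of the minimum is omitted if $B=1$. If $A=1$, then $\beta=0$ and $\lambda$ is not needed.

**Theorem 2.** *Let $S=A$. Suppose either that $\beta<1$, or that both channels have $\mathbb Eh^{-1-r}<\infty$ for some $r>0$ with $\lambda^r>\beta$. Then $\tilde P=P$ if and only if $\rho=0$.*

*Proof.* By Lemma 3, it suffices to assume $\tilde P=P$ and prove $\rho=0$.

As $w\to\infty$, the matrix $\tilde\Pi_{\theta(w)}$ tends to that of the chain $y\mapsto(y+a-A)^+$. The only stationary distribution of this chain is concentrated at $0$. Hence $\nu_q\to\alpha_q$ in (15).

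Let $t=t_{1,A}(w)$. Since $S=A$, we have $X_{A+1}\ge\theta_1$ and $X_A\le cd_A$. For $B\ge2$, Eq. (10) therefore gives
$$\theta_2-\theta_1\ge\alpha_{A-1}(\theta_1-md_A).$$
Thus all other thresholds are at least $t$, and for $A\ge2$ they are at least $(\lambda-o(1))t$.

If $\beta<1$, take $\lambda'=1$ and $\beta<\beta'<1$. Otherwise take $1<\lambda'<\lambda$ and $\beta<\beta'<(\lambda')^r$. By (15), $\Delta(t)\le\beta'\Delta^*(\lambda't)$ for all large $t$. Exchanging the channels gives the same bound for $-\Delta(t)$. So, for large $t$ and every $n$,
$$\Delta^*(t)\le(\beta')^n\Delta^*((\lambda')^nt).$$
The function $\Delta^*$ is bounded, and under the moment assumption it is $O(t^{-r})$. In either case the right side tends to $0$ as $n\to\infty$. Hence $\Delta^*(T)=0$ for some $T>t_c$, and Lemma 4 applies. ∎

## IV. Each Spare Rate Hides a Band of Gains

In this section $S>A$. A spare rate is used only when the queue can exceed $A$. Each time a new spare rate comes into use, the lowest threshold in use jumps over a band of prices. We first locate these bands, and then construct channels with identical curves.

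We call a channel *regular* if $c_{\max}<\infty$, the price has a density $f$ that is continuous and positive on $(c_{\min},c_{\max})$, and $c_{\min}<t_c$. The last condition says that some gains exceed the critical gain. It is automatic when the gains are unbounded above. By Lemma 2(c), it also holds for Rayleigh fading conditioned on $h_{\min}<h\le h_{\max}$, for any $h_{\min}>0$, once $h_{\max}$ is large.

Fix a regular channel $F$. By Lemma 2, there are unique multipliers $w_1\ge\dots\ge w_B>0$ with $\theta_j(w_j)=c_{\max}d_A$. Let $k(w)$ be the number of indices $j$ with $w<w_j$.

**Lemma 6.** *On any channel with a positive density on $(c_{\min},c_{\max})$ and no mass elsewhere, the $\theta(w)$-policy has the single recurrent class $\{0,\dots,k(w)\}$.*

*Proof.* Write $k=k(w)$. By Lemmas 1(c) and 2(a), the state $0$ can be reached from every state.

Starting from $y\le k$, a new backlog $j>k$ would require a rate $s<A$. Raising this rate changes the objective by $cd_{s+1}-\theta_j$, which is almost surely negative because $\theta_j\ge c_{\max}d_A$. So $\{0,\dots,k\}$ is closed.

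For $j\le k$, the threshold $t_{j,A}$ lies in $(c_{\min},c_{\max})$. If $a=A$ and the price is slightly above it, the backlog moves from $j-1$ to $j$. ∎

For $w<w_1$, call a pair $(j,s)$ *active* if $j\le k(w)$ and $j+s-1\le A+k(w)$. Only active pairs contribute to (8) when $y\le k(w)$. Indeed, any other pair with a nonzero weight has $j>k(w)$ and $s\le A$, so its threshold is at least $c_{\max}$.

The lowest active threshold is
$$\tau(w)=t_{1,\sigma(w)}(w),\qquad\sigma(w)=\min\{S,\ A+k(w)\}.$$
We call the other active pairs, and their thresholds, *secondary*. By Lemma 2 and compactness, there is $\gamma>0$ such that
$$t_{j,s}(w)\ge\tau(w)+\gamma\quad\text{for every secondary pair and every }w<w_1. \tag{17}$$

The function $\tau$ is strictly increasing on $[0,w_1)$, starts at $t_c$, and is continuous except possibly at the $w_j$. Up to endpoints, the prices in $(t_c,c_{\max}]$ that it misses form the disjoint *bands*
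$$J_i=\Big(\frac{\theta_1(w_i)}{d_{A+i}},\ \frac{\theta_1(w_i)}{d_{A+i-1}}\Big],\qquad1\le i\le S-A. \tag{18}$$
The first band ends at $c_{\max}$. For $\xi(s)=2^s-1$, the endpoints of every band have ratio $2$, that is, 3 dB.

**Theorem 3.** *Let $F$ and $\tilde F$ be regular channels with the same support and the same curve, and let $\rho>0$. Then $t^*=\sup\{t:\Delta(t)\ne0\}$ lies in a band of $F$ or in a band of $\tilde F$.*

*Proof.* Since $\tilde m=m$ and $\rho>0$, we have $t_c<t^*\le c_{\max}$. We also have $\tilde t_c<t^*$, since otherwise Lemma 3, with the channels exchanged, would give $t_c=\tilde t_c\ge t^*$.

Suppose that $t^*$ lies in no band of $F$. Then every $t$ slightly below $t^*$ equals $\tau(w)$ for some $w$. By (17), $\Delta$ vanishes at the secondary thresholds. By Lemma 6, inequality (15) reduces to $\nu_\sigma d_\sigma\Delta(t)\le0$, and $\nu_\sigma\ge\alpha_A\pi_{\sigma-A}>0$. Hence $\Delta\le0$ just below $t^*$.

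If $t^*$ also lies in no band of $\tilde F$, then $\Delta\ge0$ just below $t^*$ by symmetry. This contradicts the definition of $t^*$. ∎

We now construct channels that differ in the bands. A change of $\Phi$ in a band affects $G$ whenever a secondary threshold passes through it. We cancel this effect by a change at the lowest active threshold. That change may in turn have to be cancelled. The next lemma locates all the resulting changes.

Let $\Omega$ consist of $0$ and all $w\in[0,w_1]$ at which some threshold equals $c_{\max}$. This set is finite and contains every $w_j$. For a set $N$ of prices, let $\Lambda(N)$ be the set of $w\in[0,w_1)$ at which some secondary threshold lies in $N$.

**Lemma 7.** *There is a finite set $Z$, containing $t_{j,s}(w)$ for all pairs and all $w\in\Omega$, with the following property. For every compact $K\subset\bigcup_iJ_i\setminus Z$, there is a compact $N\subset(t_c,\max K]\setminus Z$ such that $W=\Lambda(N)$ is compact, $W\cap\Omega=\emptyset$, and $N=K\cup\tau(W)$.*

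*Proof.* Let $Z_0$ be the set of all thresholds at multipliers in $\Omega$. Let $Z_{n+1}$ be the set of secondary thresholds at those $w$ for which $\tau(w)\in Z_n$. Each $Z_n$ is finite because $\tau$ is injective. By (17), the minimum of $Z_n$ grows by at least $\gamma$ at each step. Since $\tau<c_{\max}$, the sets are eventually empty. Put $Z=\bigcup_nZ_n$.

Let $N'$ be compact and disjoint from $Z$. At any point of the closure of $\Lambda(N')$, some threshold lies in $N'$. Such a point is outside $\Omega$, so $k(w)$ is constant near it. Hence $\Lambda(N')$ is compact and avoids $\Omega$. The set $\tau(\Lambda(N'))$ is then compact, and it avoids $Z$ by the construction of $Z$.

Set $N_0=K$ and $N_{n+1}=\tau(\Lambda(N_n))$. These sets lie above $t_c$, and by (17) their maxima fall by at least $\gamma$ at each step. They are eventually empty, and $N=\bigcup_nN_n$ has the required properties. ∎

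The set $Z$ contains the endpoints of the bands. Hence $N\subset(t_c,c_{\max})$, and $K$ is disjoint from the range of $\tau$. Fix $K$, $N$ and $W$, and let $\mathcal X$ be the space of $C^2$ functions supported in $N$, with the $C^2$ norm.

For $\varphi\in\mathcal X$ and $w<w_1$, write $k=k(w)$ and $\sigma=\sigma(w)$. Consider the following $k+1$ equations in the unknowns $\theta_1,\dots,\theta_k,u$:
$$\begin{aligned}L_y(\theta,w)&-\sum_{(j,s)\text{ secondary}}\alpha_{j+s-1-y}\,d_s\,(\Phi+\varphi)(\theta_j/d_s)\\&-\alpha_{\sigma-y}\,d_\sigma\big(\Phi(\theta_1/d_\sigma)+u\big)=G(w),\qquad0\le y\le k.\end{aligned} \tag{19}$$
For $y\le k$, the term $L_y$ involves only $\theta_1,\dots,\theta_k$. The unknown $u$ is the correction needed at the lowest active threshold.

**Lemma 8.** *For every sufficiently small $\delta\in\mathcal X$ supported in $K$, there is $\varphi\in\mathcal X$, equal to $\delta$ on the bands, such that for every $w<w_1$ the system (19) has a solution with $u=\varphi(\theta_1/d_\sigma)$. As $\delta\to0$, we have $\varphi\to0$, and these solutions tend to $(\theta_1(w),\dots,\theta_k(w),0)$ uniformly in $w$.*

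*Proof.* Let $I\subset(0,w_1)\setminus\Omega$ be a finite union of disjoint compact intervals whose interior contains $W$. On each interval, $k$ and $\sigma$ are constant. The thresholds there exceed $c_{\min}$ and avoid $c_{\max}$, so $\Phi$ is $C^2$ near them.

*Step 1: solving (19).* For $\varphi=0$, the system is solved by $(\theta(w),0)$. Let $z$ be a variation of $U_\theta$ on $\{0,\dots,k\}$, with $z(0)=0$, and let $v$ be a variation of $u$. By (7) and differentiability, the derivative of the left side of (19) is
$$(z,v)\mapsto\big((\Pi_{\theta(w)}z-z)(y)-v\,\alpha_{\sigma-y}d_\sigma\big)_{0\le y\le k}.$$
Suppose that this vector is zero. Averaging it under the stationary distribution gives $v=0$, by Lemma 6. Irreducibility then makes $z$ constant, so $z=0$. The derivative is therefore invertible.

The same argument applies when $u=0$ and $G$ is treated as the last unknown. It shows that $G,\theta_1,\dots,\theta_k$ are $C^2$ on $I$. By Lemma 2(c), $d\theta_1/dw\ge1$.

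For small $\varphi$, the implicit function theorem now gives a unique solution $(\theta^\varphi(w),u^\varphi(w))$ in a fixed neighborhood of $(\theta(w),0)$, for all $w\in I$. It is $C^2$ in $w$. Its first two derivatives involve at most two derivatives of $\Phi+\varphi$, and $\Phi''$ is uniformly continuous near the thresholds. Hence the solution tends to $(\theta,0)$ in $C^2(I)$ as $\varphi\to0$. For $w\in I\setminus W$ it equals $(\theta(w),0)$, because $\varphi$ vanishes at the secondary thresholds.

*Step 2: the correction.* The function $\tau^\varphi=\theta^\varphi_1/d_\sigma$ has a positive derivative and agrees with $\tau$ on $I\setminus W$. It is thus a $C^2$ diffeomorphism of $I$ onto $\tau(I)$, and it maps $W$ onto $\tau(W)$. Define
$$\Psi(\varphi)=u^\varphi\circ(\tau^\varphi)^{-1}\ \text{ on }\tau(I),\qquad\Psi(\varphi)=0\ \text{ elsewhere}.$$
Then $\Psi(\varphi)\in\mathcal X$ is supported in $\tau(W)$, and $\Psi(\varphi)\to0$ as $\varphi\to0$.

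For small $\varphi$, the secondary thresholds of $\theta^\varphi$ are at least $\tau^\varphi+\gamma/2$. Suppose that two small functions $\varphi$ and $\hat\varphi$ agree on $[t,\infty)$. Whenever $\tau^\varphi(w)\ge t-\gamma/2$, the solution for $\varphi$ also solves (19) for $\hat\varphi$. By uniqueness,
$$\Psi(\varphi)=\Psi(\hat\varphi)\quad\text{on }[t-\gamma/2,\infty). \tag{20}$$

*Step 3: iteration.* Put $\varphi_0=0$ and $\varphi_{n+1}=\delta+\Psi(\varphi_n)$. By (20) and induction, $\varphi_{n+1}=\varphi_n$ on $[c_{\max}-n\gamma/2,\infty)$. After $\lceil2c_{\max}/\gamma\rceil$ steps we reach a function with $\varphi=\delta+\Psi(\varphi)$. The number of steps is fixed, so all iterates are defined for small $\delta$ and tend to $0$ with $\delta$.

The set $\tau(W)$ avoids the bands, so $\varphi=\delta$ on them. For $w\in W$, we have $\varphi(\tau^\varphi(w))=u^\varphi(w)$, as required. For $w\notin W$, no active threshold lies in $N$, so $(\theta(w),0)$ is the required solution. ∎

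**Lemma 9.** *For small $\delta$, the function $\tilde f=f+\varphi''$ is the density of a regular channel with the same support and the same curve as $F$.*

*Proof.* The density $f$ is bounded below by a positive constant on $N$, so $\tilde f$ is positive. Integration by parts shows that $\tilde f$ has mass $1$ and mean $m$, and that $\tilde\Phi=\Phi+\varphi$. By Lemma 2(c), $\tilde t_c>c_{\min}$. Thus $\tilde F$ is regular.

At $w=w_j$, no threshold lies in $N$. By (9) and Lemma 2(b), $\tilde\theta(w_j)=\theta(w_j)$. Hence $\tilde w_j=w_j$ for all $j$, and $\tilde k(w)=k(w)$ for all $w$. For $w\ge w_1$, Lemma 6 gives $\tilde G(w)=m\,\mathbb E\xi(a)=G(w)$.

Let $w<w_1$ and $k=k(w)$. Extend the solution from Lemma 8 to a vector $\theta'\in\mathbb R^B$ by setting $\theta'_j=\theta_j(w)$ for $j>k$. For small $\delta$ this vector is ordered. By (8) and (19),
$$\tilde R_y(\theta',w)=G(w),\qquad0\le y\le k.$$
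By Lemma 6, the channel $\tilde F$ has an optimal steady-state law with $y\le k$. Lemma 1(a) then gives $\tilde G(w)\ge G(w)$.

Since $\theta'_j\ge c_{\max}d_A$ for $j>k$, the $\theta'$-policy keeps $\{0,\dots,k\}$ closed, as in the proof of Lemma 6. It has a stationary distribution on this set, and (6) gives $\tilde G(w)\le G(w)$. Therefore $\tilde G=G$, and (4) gives $\tilde P=P$. ∎

**Theorem 4.** *Let $S>A$, and let $F$ be regular. There is a finite set $Z$ with the following property. Let $K$ be a compact subset of the bands that avoids $Z$. For every $C^2$ function $\delta$ supported in $K$ with sufficiently small $C^2$ norm, there is a regular channel with the same support as $F$ whose price density is $f+\delta''$ on the bands, and for which*
$$\tilde P(D)=P(D)\quad\text{for all }D\ge1.$$
*If $\delta\ne0$, this channel differs from $F$ below the critical gain.*

*Proof.* The construction is given by Lemmas 7–9. The last claim holds because the bands lie above $t_c$. ∎

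By placing the upper end of the support of $\delta$, we see that every point of a band outside $Z$ occurs as $t^*$ in Theorem 3. Moreover, suppose that $\delta\ne0$ is supported close enough to $c_{\max}$. By Theorem 1, the two curves then separate when the peak rate is lowered to $A$.

## V. Numerical Examples

In this section we give examples that can be checked by hand. Throughout, $\xi(s)=2^s-1$.

*An explicit inversion.* Let $A=S=1$, $Q=2$ and $\alpha_0=\alpha_1=\frac12$. Eq. (8) gives $\theta(w)=m+2w$ and
$$\Phi(m+2w)=m-2G(w).$$
The dual of the curve thus displays $\Phi$ on $[m,\infty)$, and $h_c=1/m$.

*Different channels with one curve.* Raise the peak rate of this link to $S=2$. Eq. (8) now gives
$$G=\tfrac12\big(m-\Phi(\theta)\big),\qquad w=\theta+\Phi(\theta/2)-\tfrac32m. \tag{21}$$
Let the price be uniform on $[1,13]$, so that $m=7$ and $\Phi(t)=(13-t)^2/24$ on this interval. Then $6<\theta(0)<7$, the channel is regular, and its band is $(6.5,13]$.

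For $|\varepsilon|\le1/4000$, let $g(t)=t+\varepsilon(4-(t-9)^2)^3$ on $[7,11]$, and let $g(t)=t$ elsewhere. For $7\le t\le11$, set
$$\tilde\Phi(t)=\Phi(g(t)),\qquad\tilde\Phi(t/2)=\Phi(g(t)/2)+g(t)-t,$$
and leave $\Phi$ unchanged at all other points. The new density satisfies
$$12\tilde f(t)=g'^2-(13-g)g'',\qquad12\tilde f(t/2)=g'^2+(22+g)g''.$$
It is continuous. It is positive because $g'\ge0.98$ and $|g''|\le0.024$.

For $\theta(0)\le\theta\le13$, the value $\tilde\theta=g^{-1}(\theta)$ gives the same pair $(w,G)$ in (21). At larger multipliers, both channels have $G=m/2$. Hence all these channels have exactly the same curve. Yet their density at $c=4.5$ ranges from about $0.26$ to about $1.74$ times the original, and their optimal thresholds differ.

*Deep fades.* The link simulated in [8] has $A=S=2$, $Q=10$ and $\alpha=(0.4,0.3,0.3)$. Here $\beta=1$ and $\lambda=1.3$, so Theorem 2 applies with every $r>0$. It covers all Nakagami channels with finite $\mathbb Eh^{-1}$.

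The exponent in Theorem 2 cannot be lowered in general. Fix $r>0$ and $b=2^{r+1}$. Let $A=S=2$, $Q=3$ and $\alpha_0:\alpha_1:\alpha_2=b^2:b:1$. Then $\beta=2^r=\lambda^r$, so the theorem asks for an inverse moment of some order above $1+r$.

Take the Nakagami gain density proportional to $h^re^{-h}$. Its price density $f$ is proportional to $c^{-r-2}e^{-1/c}$. Let $\Delta$ be a smooth function that vanishes near $0$ and satisfies
$$\Delta(t)=t^{-r}\cos(\pi\log_2t),\qquad t\ge t_c.$$
For small $\varepsilon\ne0$, the function $f+\varepsilon\Delta''$ is a density with the same mean as $f$. At $\theta=\theta(w)$, Eq. (9) gives
$$\tilde R_y-R_y=-\varepsilon\,\alpha_{2-y}\big(b\,\Delta(\theta)+2\Delta(\theta/2)\big)=0,\qquad y=0,1.$$
So the curves coincide although $\rho>0$, and both channels have inverse moments of every order below $1+r$. For $r=1$, the original channel is Rayleigh fading with two-branch maximal-ratio combining.

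## VI. Conclusion

We studied how much of a fading distribution is recorded in the optimal delay-power tradeoff curve of a finite-buffer link with a strictly convex energy function. Without spare rates, and with gains bounded away from zero, the curve stably determines the mean inverse gain and the distribution below the critical gain, and nothing more. Uniqueness survives deep fades under a moment condition. For regular channels, each spare rate opens a band of gains in which small changes can be compensated exactly. Agreement of curves therefore validates a channel model below the critical gain in the first case, but not in the second. We have not classified non-regular channels with spare rates, nor treated correlated fading or nonconvex energy functions.
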